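\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,xspace}
\usepackage[linesnumbered,ruled,vlined,noend]{algorithm2e}
\NoCaptionOfAlgo
\usepackage{hyperref}

\newcommand{\Con}{\mathtt{Con}}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\alg}{\textsc{Staccato}\xspace}
\newcommand{\lowball}{\textsc{Lowball}\xspace}

\title{Dynamic Wakeup with Few Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the wakeup problem, $n$ anonymous packets share a slotted channel, and one of them must transmit alone. The packets have private coins, no global clock, no collision detection, and no knowledge of $n$. If they start together, the optimal expected latency is $\Theta(\log n)$. If an adversary staggers their starts, it is nearly linear in $n$. We ask how latency and collision cost depend on the number $b$ of \emph{batches}, that is, of distinct activation times.

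Let $b$ lie between a large constant and $n/\lg^7 n$. We give an explicit algorithm, \alg, that knows neither $n$ nor $b$ and has expected latency
$$O\left(b\,\log\frac nb\cdot\frac{\log b}{\log\log b}\right)$$
against an adaptive adversary. We prove a matching lower bound on the expected number of collisions, and hence on latency. It holds for every algorithm, with or without memory, whose expected latency on a single batch is at most $b^{1/4}\lg n$, once $n/b$ exceeds a threshold set by the algorithm's first nonzero sending probability. Consequently, the best guarantee of the form $f(b)\log n$ that one algorithm can offer for all $n$ and $b$ has $f(b)=\Theta(b\log b/\log\log b)$. For a fixed per-collision cost, the \lowball algorithm of Biswas and Young misses this bound by a factor $\Omega(\log\log b)$. Started with the first phase of \lowball, our algorithm also keeps that algorithm's guarantees for large per-collision costs.
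\end{abstract}

\section{Introduction}

In the wakeup problem, an adversary activates packets on a shared channel, and the problem is solved once some packet transmits alone. The number of slots this takes is the \defn{latency}. A slot with two or more transmissions is a \defn{collision}. Following Biswas and Young~\cite{BY}, we charge a cost $\CC$ for each collision.

The problem has been studied at two extremes. In the static setting all packets start together, and the optimal expected latency is $\Theta(\log n)$~\cite{BGI,KM,Newport}. In the dynamic setting they start at arbitrary times. If they also lack identifiers, a global clock and a bound on $n$, the adversary can force $\Omega(n/\log n)$ collisions~\cite{JS05}.

Biswas and Young analyze their dynamic algorithm, \lowball, by grouping the packets into \defn{batches} that share an activation time. They let $b$ be the number of batches, and then use only that $b\le n$. Yet $b$ is the parameter that separates the two extremes. The static setting is the case $b=1$, while the dynamic lower bound spends a fresh batch on every slot that it blocks. These two lower bounds give only $\Omega(b+\log n)$. Our question is: {\it What does wakeup cost when $n$ packets arrive in $b$ batches, and neither number is known?}
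\medskip

\noindent{\bf Why Batches Matter.} One event, such as an alarm or the return of power to a building, can activate many devices at once. A large system may therefore see only a few activation times. Static guarantees say nothing once there is a second event, and a bound that is nearly linear in $n$ can be exponentially too pessimistic.

\subsection{Model and Notation}

We use the model of~\cite{BY} and add a limit on the number of batches.
\medskip

\noindent{\bf Communication.} Time is slotted. A slot is empty, a \defn{success}, or a collision, according to whether zero, one, or several packets transmit in it. Listeners cannot tell an empty slot from a collision. All packets run the same algorithm with independent private randomness. A packet knows $\CC$ and its own \defn{age}, which is $1$ in the slot of its activation. It has no identifier and knows neither $n$ nor $b$. An algorithm is \defn{age-based} if a packet transmits independently in each slot, with a probability determined by $\CC$ and its age.
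\medskip

\noindent{\bf Adversarial Activations.} Let $n\ge2$ and $1\le b\le n$. An \defn{$(n,b)$-adversary} activates at most $n$ packets, in at most $b$ distinct slots, the first of which is slot $1$. It is adaptive: its decision for slot $t$ may depend on the whole execution before slot $t$, but not on the random choices made in slot $t$.
\medskip

\noindent{\bf Metrics.} The latency $L$ is the index of the first success. The \defn{collision cost} is $\CC$ times the number of collisions before it. For an algorithm $A$, let $\LL_A(n,b)$ and $\KK_A(n,b)$ be the worst-case expected latency and expected collision cost over $(n,b)$-adversaries. Clearly $\KK_A(n,b)\le\CC\cdot\LL_A(n,b)$.
\medskip

\noindent{\bf Notation.} We write $\lg$ for $\log_2$, and define
$$F(n,b)=b\,\lg\frac{2n}{b}\cdot\frac{\lg(4b)}{\lg\lg(4b)}.$$
Hidden constants are absolute, except in statements that involve \lowball, where they may depend on its parameters. We have not optimized them, and some are very large.

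\subsection{Our Results}

\noindent{\bf Upper Bound.} Our algorithm, \alg, is explicit and age-based. It may begin with a \defn{warm-up}, which is any nondecreasing sequence of $g\ge0$ sending probabilities.

\begin{theorem}\label{thm:upper}
Against any adaptive $(n,b)$-adversary, \alg with a warm-up of $g$ slots has expected latency $O(F(n,b)+b\log b+bg)$. Its expected collision cost is at most $\CC$ times this bound.
\end{theorem}

For $g=0$ and $b\le n/\lg^7n$, the bound is $O(F(n,b))$. The warm-up lets us keep the guarantees of~\cite{BY} for expensive collisions.

\begin{corollary}\label{cor:large}
Fix $0<\epsilon\le1/2$, and assume as in~\cite{BY} that $\CC$ is at least a large constant and at most polynomial in $n$. Use the growing phase of \lowball as the warm-up, so that Theorem~\ref{thm:upper} applies with $g=\Theta(\CC^{1/2+\epsilon}\ln\CC)$. There is a constant $K_\epsilon$ such that, if $\CC\ge K_\epsilon\lg^{1/\epsilon}n$, then for every $b$ the expected latency is $O(\CC^{1/2+\epsilon}\ln\CC)$ and the expected collision cost is $O(\sqrt{\CC})$.
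\end{corollary}

\noindent{\bf Lower Bound.} Our lower bound is not restricted to age-based algorithms, and it uses activation schedules that are fixed in advance. The \defn{first nonzero sending probability} of an algorithm is the probability that a packet transmits at the earliest age at which it can do so.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,b_0>0$ such that the following holds. Let $A$ be any algorithm, with first nonzero sending probability $q$. Suppose that $b\ge b_0$ and $n/b\ge\max\{\lg^7n,\,8/q^3\}$.
\begin{enumerate}
\item If $\LL_A(n,1)\le b^{1/4}\lg n$, then $\LL_A(n,b)\ge\KK_A(n,b)/\CC\ge c\,F(n,b)$.
\item With no assumption on $\LL_A(n,1)$, we have $\LL_A(n,b)\ge c\,b\lg(n/b)/\lg^2b$.
\end{enumerate}
\end{theorem}

Part 2 shows that the costs of many batches and of many packets multiply, even for an algorithm tuned to $b$. Part 1 matches Theorem~\ref{thm:upper} in both metrics. Some condition relating $n$ to $q$ is necessary. With $\epsilon=1/2$ and a suitable $\CC=\Theta(\lg^2n)$, \lowball has $q\le n^{-2}$ and polylogarithmic expected latency for every $b$.

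The side conditions disappear when one algorithm must serve all $n$ and $b$.

\begin{corollary}\label{cor:uniform}
Fix $\CC$. If an algorithm satisfies $\LL_A(n,b)\le f(b)\lg n$ for all $n$ and $b$, with $f$ finite, then $f(b)=\Omega(b\log b/\log\log b)$ as $b\to\infty$. \alg with no warm-up attains this order.
\end{corollary}

For the lower bound, take $b\ge\max\{b_0,f(1)^4\}$ and let $n\to\infty$ in Part 1 of Theorem~\ref{thm:lower}. The upper bound is Theorem~\ref{thm:upper}. By contrast, for fixed $\CC$ and $b$ at most a small power of $n$, \lowball can be made to suffer $\Omega(b\log n\log b)$ collisions (Proposition~\ref{prop:lowball}).

\section{Related Work}

For static wakeup without collision detection, Bar-Yehuda et al.~\cite{BGI} give expected latency $O(\log n)$. Kushilevitz and Mansour~\cite{KM} and Newport~\cite{Newport} give matching lower bounds. Biswas and Young~\cite{BYstatic} study the static problem with a per-collision cost.

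G\k{a}sieniec et al.~\cite{GPP} study dynamic wakeup with global and with local clocks. Jurdzi\'nski and Stachowiak show that with local clocks the optimal expected latency is $\Theta(\log^2n)$ when a polynomial bound on $n$ is known~\cite{JS15}. With no such bound and no identifiers, they show that the optimal latency for constant error probability is $\Theta(n/\log n)$~\cite{JS05}. De Marco et al.~\cite{DKS} obtain linear latency with high probability. These bounds do not depend on $b$, and they are better than ours when $b$ is close to $n$. The literature on batched arrivals usually assumes that batches do not overlap; see the survey~\cite{survey}.

The closest work is~\cite{BY}. Outside the regime of Corollary~\ref{cor:large}, it bounds both metrics by $n\log^{O(1/\epsilon)}n$. Carrying $b$ through its Lemma~7 gives $O(b\log n\,(\log b+\log\log n))$ for fixed $\CC$. This is the best earlier upper bound in terms of $b$ that we know. We borrow from that paper the idea that contention which can only halve must pass through a useful range as it falls.

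A factor $\log n/\log\log n$ also appears in contention resolution, where every packet must succeed. Cai et al.~\cite{Cai} prove that the optimal expected latency of memoryless protocols with local clocks is $\Theta(n\log n/\log\log n)$. Like De Marco and Stachowiak~\cite{DS}, they show that a good protocol must transmit often, and then turn those transmissions against it by activating packets at random times. Our lower bound shares this outline. It differs in that the adversary must prevent every success, and is charged for batches.

Our problem is also related to covering an interval by translates of a set. Such a covering loses at most a logarithmic factor in efficiency, and for some sets this loss is necessary~\cite{Lorentz,Newman,BJR}. Ruzsa~\cite{Ruzsa} shows that the powers of two lose only a constant factor. Our use of quadratic residues follows Graham and Spencer~\cite{GS}, and the alignment of our epochs resembles the indexing in Fenwick trees~\cite{Fenwick}. Lemma~\ref{lem:peel} adapts the correlation argument of Alon et al.~\cite{ABLP}.

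\section{Algorithm Specification}

We define a sequence $p_1,p_2,\ldots$ of probabilities, whose positions we call \defn{steps}. After its warm-up, a packet uses each $p_j$ in turn for a \defn{chunk} of $m=1024$ slots. The sequence is a concatenation of epochs, and each epoch is a concatenation of blocks.
\smallskip

\noindent\underline{\it Blocks.} Let $k\ge0$ and $r\ge1$. The \defn{block} $B(k,r)$ passes through the \defn{levels} $x=2^k,\ldots,2^{k+1}-1$ in order. At level $x$ it has $r$ \defn{working steps}, each with probability $2^{-x}$. Between working steps there may be \defn{rest steps}. A rest step has half the probability of the step before it.

If $r<2^{24}$, there are no rest steps. Otherwise, let
\begin{itemize}
\item $h$ be the largest power of $4$ with $2^{6h}\le r$, so that $h>(\lg r)/24$;
\item $P$ be the largest prime below $2^h$, so that $P>2^{h-1}$;
\item $\beta$ be the multiple of $h$ in $[k+h,k+2h)$.
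\end{itemize}
The pair $(h,\beta)$ is the \defn{type} of the block. The block is divided into \defn{cells} of $2^\beta$ steps, numbered from $0$. Cell $i$ consists of rest steps if $i$ is a quadratic nonresidue modulo $P$, and of working steps otherwise. In particular, cell $0$ is a working cell. The block ends with its last working step, possibly in the middle of a cell.
\smallskip

\noindent\underline{\it Epochs.} Let $\nu(a)$ be the largest power of two that divides $a$. \defn{Epoch} $a\ge1$ consists of the blocks $B(k,a-k)$ for $\max\{0,a-2\nu(a)\}\le k\le a-1$, in increasing order of $k$.

\begin{algorithm}[ht]
\caption{\bf \alg (a packet stops at the first success)}
Run the warm-up, if there is one\;
\For{$a=1,2,3,\ldots$}{
 \For{$k=\max\{0,a-2\nu(a)\}$ \KwTo $a-1$}{
  \ForEach{step of $B(k,a-k)$}{
   \lIf{it is a working step at level $x$}{$p\leftarrow2^{-x}$}
   \lElse{$p\leftarrow p/2$}
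   In each of the next $m$ slots, send with probability $p$\;
  }
 }
}
\end{algorithm}

\subsection{Context and Overview}

The \defn{contention} at a given time is the sum of the sending probabilities of the active packets. A slot or step is \defn{light} if its contention is at most $1$, and \defn{heavy} otherwise. This subsection is informal, and takes $b\le\sqrt n$.
\medskip

\noindent{\bf A Baseline via Doubling.} Suppose that a packet halves its probability in every slot, and restarts at ages $1,2,4,8,\ldots$. This is essentially what the shrinking phases of \lowball do. After each restart, a large batch keeps the channel heavy for about $\log n$ slots. By age $M\log n$, it has blocked about $\log n\log M$ slots. If the adversary can fit these blocked sets together with little overlap, then $b$ batches block about $b\log n\log b$ slots. Ruzsa's theorem says that it can.
\medskip

\noindent{\bf Forcing Overlap.} The blocked sets cannot be made smaller. Good expected latency on one batch forces a failure probability of $O(1/M)$ at time $M\log n$, and so about $\log M$ visits to a typical level. We can, however, make the blocked sets fit together badly. \alg gathers its visits to a level into a few slow blocks, with $r$ doubling from one to the next. It then interrupts each block with rests. Any $O(\log r)$ overlapping blocks, for a small enough constant, have a rest in common. The adversary must therefore cover a typical slot $\Omega(\log r)$ times, and the relevant $r$ is about $\log b$.
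\medskip

\noindent{\bf Role of the Epochs.} For each $k$, the sequence has one block $B(k,r)$ in each dyadic range of $r$. The rule $a-k\le2\nu(a)$ makes different values of $k$ share epochs. By age $M\log n$, the blocks in which a batch is disruptive then form only $O(\log\log M)$ intervals, whatever $n$ is.

\section{Upper-Bound Analysis}

Most of the analysis is deterministic. We show that for every placement of the batches, the light slots carry a large total contention. This is why an adaptive adversary causes no difficulty.

\subsection{Preliminaries and Helper Lemmas}

\begin{lemma}\label{lem:success}
Given the history and the activations in a slot with contention $\lambda\le1$, the slot is a success with probability at least $\lambda/4$.
\end{lemma}
\begin{proof}
If every sending probability is at most $1/2$, then the inequality $1-p\ge4^{-p}$ gives success probability at least $\lambda4^{-\lambda}$. Otherwise one packet sends with probability above $1/2$, and all the others are silent with probability at least $1/2$. \qed
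\end{proof}

\begin{lemma}\label{lem:structure}
The sequence $(p_j)$ has the following properties.
\begin{enumerate}
\item[(a)] The block $B(k,r)$ has between $r2^k$ and $3r2^k$ steps. Epoch $a$ lies within the steps $[2^{a-1},12\cdot2^a]$.
\item[(b)] For all $k,i\ge0$, exactly one block $B(k,r)$ with $2^i<r\le2^{i+1}$ occurs.
\item[(c)] We have $p_1=1/2$, and $p_{j+1}\ge p_j/2$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) There are $r2^k$ working steps. They fill at least half of each complete period of $P$ cells, and a period has at most $2^{k+3h}\le r2^k$ steps. This gives the first claim. Hence epoch $a$ has at least $2^{a-1}$ steps and at most $3\sum_{r\ge1}r2^{a-r}=6\cdot2^a$ steps. Sum these bounds over the epochs.

(b) The block $B(k,r)$ occurs exactly when $r\le2\nu(k+r)$. For $r$ in the given range, this says that $2^i$ divides $k+r$. Exactly one such $r$ exists.

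(c) The first block is $B(0,1)$. The inequality holds by definition when step $j+1$ is a rest step. The level of a working step exceeds that of the previous working step by at most $1$, also across blocks and epochs. Any rest steps in between only lower the probability. \qed
\end{proof}

We use Weil's bound in the following form~\cite[Theorem~5.41]{LN}. If $\chi$ is the quadratic character modulo an odd prime $P$, and $a_1,\ldots,a_s$ are distinct modulo $P$ with $s\ge1$, then $|\sum_{y\bmod P}\prod_i\chi(y+a_i)|\le(s-1)\sqrt P$.

\begin{lemma}\label{lem:rest}
Let $h\ge16$, and consider at most $h/10$ arbitrarily translated blocks of type $(h,\beta)$. Let $I$ be an interval of at least $2^{\beta+h}$ steps that is contained in each of them. Then $I$ contains $2^\beta$ consecutive steps in which all of these blocks rest.
\end{lemma}
\begin{proof}
Let $t$ be the first step of $I$, and suppose that it lies in cell $c_i$ of block $i$. For $0\le y<P$, the interval $[t+y2^\beta,t+(y+1)2^\beta)$ lies in $I$. It meets only the cells $c_i+y$ and $c_i+1+y$ of block $i$. Let $a_1,\ldots,a_s$ be the distinct residues among the numbers $c_i$ and $c_i+1$. It suffices to find $y$ such that every $y+a_i$ is a nonresidue.

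Since $s\le h/5$, we have $s2^s<2^{2h/5}<\sqrt P$. Expanding the product and applying Weil's bound gives
$$\sum_{y\bmod P}\ \prod_{i=1}^s\frac{1-\chi(y+a_i)}2\ \ge\ \frac P{2^s}-(s-1)\sqrt P\ >\ \sqrt P\ >\ s.$$
The values $y=-a_i$ contribute at most $s$ in total. So some other $y$ contributes, and for this $y$ every $y+a_i$ is a nonresidue. \qed
\end{proof}

\subsection{Latency Analysis}

We first work with steps, and return to slots in Lemma~\ref{lem:latency}.

\begin{definition}
A \defn{placement} consists of at most $b$ nonempty batches, with at most $n$ packets in total. Batch $i$ has an integer offset $\sigma_i\ge0$, and $\sigma_1=0$. At a step $t>\sigma_i$, its packets have probability $p_{t-\sigma_i}$. At the steps $1\le t\le\sigma_i$, they have nondecreasing probabilities, which are zero except possibly in the \defn{warm-up steps} $\sigma_i-g<t\le\sigma_i$.
\end{definition}

Let $\Con(t)$ be the contention at step $t$ of a placement. Lemma~\ref{lem:structure}(c) gives
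\begin{equation}\label{eq:halve}
\Con(1)\ge1/2\qquad\text{and}\qquad\Con(t+1)\ge\Con(t)/2.
\end{equation}
Let $K=2^\kappa\ge2$ be the smallest power of two with
\begin{equation}\label{eq:K}
2^{K/2}\ge\frac{2n\lg^4(2b)}{b}.
\end{equation}
Let $c_0$ be a sufficiently large absolute constant. An integer $d$ is \defn{admissible} if
$$d\ge c_0,\qquad 2^d\ge c_0\,b\,d/\lg d,\qquad\text{and}\qquad 2^dK\ge c_0\,b\,g.$$
In Lemmas~\ref{lem:low}--\ref{lem:hazard}, $d$ is admissible and $T=2^dK$. The hidden constants in these lemmas do not depend on $c_0$. Note that $b\le2^d$, so \eqref{eq:K} gives $\lg(4n)\le K/2+d+1\le dK$. By Lemma~\ref{lem:structure}(a), the first $T$ steps of $(p_j)$ lie in the first $\kappa+d+1$ epochs.

Call a block $B(k,r)$ of these epochs \defn{low} if $k<\kappa$. Every step $j\le T$ outside the low blocks has $p_j\le2^{-K}$.

\begin{lemma}\label{lem:low}
The low blocks can be divided into \defn{main} and \defn{minor} blocks as follows.
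\begin{enumerate}
\item[(a)] There are $O(\lg d)$ main blocks, of total length $O(dK)$. Each has $\kappa-1-\lg\lg d\le k\le\kappa-1$ and $d/\lg d\le r\le2d$.
\item[(b)] The minor blocks form $O(\lg d)$ intervals, of total length $O(dK/\lg d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The epochs $a<\kappa$ end by step $6K$. Declare their blocks minor.

Consider an epoch $a\ge\kappa$ that has a low block. It contains $B(\kappa-1,r_a)$, where $r_a=a-\kappa+1\le d+2$. Its low blocks have the form $B(\kappa-1-i,r_a+i)$ with $i\ge0$. Those with $i\ge i_0$ form one interval, of length at most
\begin{equation}\label{eq:prefix}
3\sum_{i\ge i_0}(r_a+i)2^{\kappa-1-i}=3(r_a+i_0+1)2^{-i_0}K.
\end{equation}
By Lemma~\ref{lem:structure}(b), each dyadic range contains at most one of the values $r_a$. So there are $O(\lg d)$ such epochs, and for any $y\ge1$ the values $r_a\le y$ sum to $O(y)$.

Declare a block main if $r_a\ge d/\lg d$ and $i\le\lg\lg d$, and minor otherwise. There are $O((\lg\lg d)^2)$ main blocks, and \eqref{eq:prefix} with $i_0=0$ bounds their total length. For the minor blocks, use \eqref{eq:prefix} with $i_0=0$ when $r_a<d/\lg d$, and with $i_0=\lfloor\lg\lg d\rfloor+1$ otherwise. \qed
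\end{proof}

Let $U$ be the power of two in $[K\sqrt d,2K\sqrt d)$. Partition $[1,T]$ into \defn{windows} of $U$ steps.

\begin{lemma}\label{lem:windows}
In every placement, at least half of the windows contain a light step.
\end{lemma}
\begin{proof}
Each batch has its own translated copy of every block. A packet is \defn{faint} at a step if it is past its warm-up and its probability is at most $2^{-K}$. We discard three kinds of window.
\smallskip

\noindent{\it (i) Windows that meet a warm-up step or a minor block, or that meet a main block without being contained in it.} By Lemma~\ref{lem:low}, their total length is
$$b\cdot O\left(g+dK/\lg d+U\lg d\right)=O(bg+bdK/\lg d)=O(T/c_0).$$

\noindent{\it (ii) Windows contained in more than $(\lg d)/250$ main blocks.} The main blocks of all batches have total length $O(bdK)$. So these windows have total length $O(bdK/\lg d)=O(T/c_0)$.
\smallskip

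\noindent{\it (iii) Windows with a step at which the faint packets contribute more than $1$ to the contention.} Let $E=\kappa+d+1$. The first $E$ epochs have at most $E^2$ blocks, each with $r\le E$. Within a block, a given value $2^{-x}$ is taken by at most $r$ working steps. It is also taken at most once in each rest cell, and there are at most $3r$ rest cells. Hence the contributions of faint packets, summed over $[1,T]$, are at most
$$n\cdot4E^3\sum_{x\ge K}2^{-x}=8nE^32^{-K}=O\left(\frac{d^3\,b}{\lg^4(2b)}\right)=O\left(\frac{2^d}{d}\right).$$
The second equality uses \eqref{eq:K}, $E\le(\kappa+1)(d+1)$ and $(\kappa+1)^3=O(2^{K/2})$. The third uses $b\le2^d$. So these windows have total length $O(U2^d/d)=O(T/\sqrt d)$.
\smallskip

For large $c_0$, at least half of the windows remain. Fix one of them, $I$. Every low block that meets $I$ is a main block that contains $I$, and there are at most $(\lg d)/250$ of these. By Lemma~\ref{lem:low}(a), and since $d$ is large, the type $(h,\beta)$ of each of them satisfies
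$$h\ge\frac{\lg d}{25}\ge16+\lg\lg d,\qquad 2^\beta\ge2^{k+h}\ge K,\qquad 2^{\beta+h}\le2^k\sqrt r\le U.$$

We claim that any two distinct types among these blocks can be named $(h,\beta)$ and $(h',\beta')$ so that $\beta'\ge\beta+h$. If $h=h'$, this holds because $\beta$ and $\beta'$ are distinct multiples of $h$. Otherwise, say $h'\ge4h$. The blocks' values $k$ and $k'$ differ by at most $\lg\lg d\le h$, so $\beta'\ge k'+4h\ge k+3h>\beta+h$.

Now apply Lemma~\ref{lem:rest} to one type at a time, in decreasing order of $\beta$, starting from $I$. By the claim, the interval obtained for one type is long enough for the next. We end with at least $K$ consecutive steps of $I$ in which all of these blocks rest. At the last such step, every packet with nonzero probability is faint. As $I$ is not of kind (iii), that step is light. \qed
\end{proof}

A light step is of little use if its contention is tiny. The next lemma shows that a packet soon repeats any non-negligible probability many times over. Let $W=\lceil T/(4d)\rceil$.

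\begin{lemma}\label{lem:mass}
Suppose that a packet has probability $p\ge1/(4n)$ at a step $t\le T$ of a placement. Then its probabilities in the steps $[t,t+W)$ sum to at least $dp/64$.
\end{lemma}
\begin{proof}
We first show that if $j\le T$ and $p_j\ge1/(4n)$, then
\begin{equation}\label{eq:mass}
\sum_{j\le i<j+W/2}p_i\ge\frac d{32}\,p_j.
\end{equation}
Let step $j$ lie in $B(k,r)$, and let $x$ be the level of the last working step at or before $j$. Then $p_j\le2^{-x}$, and $2^k\le x\le\lg(4n)\le dK$.
\smallskip

\noindent{\bf Case 1: $r\ge d/8$.} The next block is $B(k+1,r-1)$. After step $j$, these two blocks have at least $r-1$ working steps at level $x+1$. They contribute at least $(r-1)p_j/2\ge dp_j/32$.

It remains to check that they come soon enough. We have $k+r\le\kappa+d+1$. If $k\le\kappa$, this gives $r2^k\le(d+1)K$. If $k>\kappa$, it gives $r\le d$, and so $r2^k\le d^2K$. The two blocks therefore have at most $9r2^k\le9d^2K<W/2$ steps.
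\smallskip

\noindent{\bf Case 2: $r<d/8$.} By Lemma~\ref{lem:structure}(b), some block $B(k,r')$ with $d/8<r'<d/2$ occurs. It lies in a later epoch than step $j$, and it ends by step $12\cdot2^{k+r'}\le12dK2^{d/2}<W/2$. Its $r'$ working steps at level $x$ contribute at least $dp_j/8$.
\smallskip

This proves \eqref{eq:mass}, and with it the lemma for a packet that is past its warm-up. If the packet is in its warm-up throughout $[t,t+d)$, then these steps contribute at least $dp$. Otherwise it reaches $p_1=1/2\ge p/2$ within $d\le W/2$ steps, and we apply \eqref{eq:mass} with $j=1$. \qed
\end{proof}

\begin{lemma}\label{lem:hazard}
In every placement, the contentions of the light steps in $[1,T]$ sum to at least $d/256$.
\end{lemma}
\begin{proof}
Split $[1,T]$ into maximal runs of light steps and of heavy steps. By \eqref{eq:halve}, each light run begins with contention at least $1/2$. So we are done if there are at least $d$ light runs.

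Otherwise there are at most $d$ heavy runs. Each of them meets at most two windows that contain a light step. By Lemma~\ref{lem:windows}, there are at most $T/2+2dU\le3T/4$ heavy steps. Hence some light run has at least $W$ steps.

At the first step of this run, the packets with probability below $1/(4n)$ contribute at most $1/4$. The others therefore contribute at least $1/4$. By Lemma~\ref{lem:mass}, they contribute at least $d/256$ over the run. \qed
\end{proof}

\begin{lemma}\label{lem:latency}
Fix an adaptive $(n,b)$-adversary, and condition on any history of the first $g$ slots that has no success. Then the expectation of $L-g$ is $O(F(n,b)+b\log b+bg)$.
\end{lemma}
\begin{proof}
Let $w_t$ be the contention of slot $t$ if that slot is light, and $0$ otherwise. By Lemma~\ref{lem:success},
$$Z_t=\mathbf 1[L>t]\cdot\exp\Big(\frac14\sum_{g<s\le t}w_s\Big),\qquad t\ge g,$$
is a supermartingale with $Z_g=1$.

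Let $d$ be admissible, let $T=2^dK$, and consider any execution with $L>g+mT$. Fix $\ell\in\{1,\ldots,m\}$, and look at the slots $g+\ell+m(t-1)$ for $1\le t\le T$. These are the first $T$ steps of a placement, in which a batch activated in slot $1+\delta$ has offset $1-\lceil(\ell-\delta)/m\rceil$. Applying Lemma~\ref{lem:hazard} for each $\ell$ gives $\sum_{g<s\le g+mT}w_s\ge md/256=4d$. Thus $Z_{g+mT}\ge e^d$ in every such execution, and so
$$\Pr\left(L-g>m2^dK\right)\le e^{-d}.$$

Let $d_0$ be the least admissible integer. All larger integers are admissible, so the expectation of $L-g$ is at most
$$m2^{d_0}K+\sum_{d\ge d_0}m2^dKe^{-d}=O(2^{d_0}K)=O\left(bg+bK\frac{\lg(4b)}{\lg\lg(4b)}\right).$$
The lemma follows because \eqref{eq:K} gives $K=O(\lg(2n/b)+\lg\lg(4b))$. \qed
\end{proof}

\subsection{Collision Cost Analysis}

\noindent{\it Proof of Theorem~\ref{thm:upper}.} The first $g$ slots add at most $g\le bg$ to the bound of Lemma~\ref{lem:latency}. Each slot adds at most $\CC$ to the collision cost. \qed
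\medskip

By Theorem~\ref{thm:lower}, charging every slot loses only a constant factor in the range where our bounds match. For large $\CC$, the warm-up does much better.
\medskip

\noindent{\it Proof of Corollary~\ref{cor:large}.} The growing phase of \lowball starts at probability $2^{-\CC^\epsilon}$ and doubles it every $\Theta(\sqrt\CC\ln\CC)$ slots, so it is a valid warm-up. We use two results of~\cite{BY}, which hold when $\CC\ge K_\epsilon\lg^{1/\epsilon}n$ for a suitable $K_\epsilon\ge1$. By its Theorem~1, \lowball has expected collision cost $O(\sqrt\CC)$. By its Lemma~11, \lowball has $\Pr(L>g)\le\exp(-\Omega(\sqrt\CC\ln\CC))$.

The two algorithms behave identically in the first $g$ slots. So these slots contribute $O(\sqrt\CC)$ to our expected collision cost, and the same bound on $\Pr(L>g)$ holds. In this regime $n\le2^{\sqrt\CC}$, and $F(n,b)=O(n\log n)$ always. By Lemma~\ref{lem:latency}, the later slots contribute at most
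$$\CC\cdot\exp\big(-\Omega(\sqrt\CC\ln\CC)\big)\cdot O(n\log n+ng)=O(1)$$
to each expectation. \qed

\section{Lower Bound}

We first show that an algorithm that is fast on one batch lets a large batch block many slots. We then build an adversary that combines such batches. Finally, we prove a stronger bound for \lowball.
\medskip

\noindent{\bf Algorithm class and parameters.} Before the first success, a packet learns nothing that its own actions do not determine. An arbitrary algorithm is therefore described by a random set $S$ of ages at which a packet transmits if no success has occurred. Different packets use independent copies of $S$. Let $q_j=\Pr(j\in S)$.

We may assume that $q_1=q$. Indeed, for a fixed activation schedule, deleting the initial ages with $q_j=0$ moves all transmissions earlier by the same amount. This preserves the number of collisions and does not increase the latency.

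In Sections~\ref{sec:one} and~\ref{sec:adv}, $b$ is sufficiently large and $n/b\ge\max\{\lg^7n,8/q^3\}$. Set
$$R=\left\lfloor\tfrac13\lg(n/b)\right\rfloor,\qquad u=\lg(100b),\qquad T_1=\lceil\sqrt b\,\lg n\rceil.$$
Then
\begin{equation}\label{eq:R}
b\,8^R\le n,\qquad 2^R\ge\max\left\{\tfrac12\lg^{7/3}n,\ 1/q_1\right\},\qquad T_1=O(\sqrt b\,Ru).
\end{equation}

\subsection{What One Batch Requires}\label{sec:one}

Let $\phi(y)=\min\{y,1/y\}$, with $\phi(0)=0$. Fix an absolute constant $c_2\ge1$ such that a Poisson variable with mean $y\ge1$ is at least $2$ with probability at least $e^{-c_2/y}$. We use Harris's inequality~\cite{Harris}: increasing events determined by independent random variables are positively correlated.

\begin{lemma}\label{lem:peel}
There are numbers $D_j\in[0,q_j]$, for $j\le T_1$, with the following property. For every $x>0$, a single batch whose size is Poisson with mean $x$ has no success in the first $T_1$ slots with probability at least $\exp\big(-c_2\sum_{j\le T_1}\phi(xD_j)\big)$.
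\end{lemma}
\begin{proof}
Order the ages $1,\ldots,T_1$ greedily. Let $j_i$ be a remaining age $j$ that minimizes $\Pr(j\in S\text{ and }j_1,\ldots,j_{i-1}\notin S)$, and let $\delta_i$ be this minimum. Put $D_{j_i}=\max_{l\le i}\delta_l$. The greedy choice gives
\begin{equation}\label{eq:greedy}
\delta_l\le\Pr(j_i\in S\text{ and }j_1,\ldots,j_{l-1}\notin S)\qquad\text{for }l\le i.
\end{equation}
In particular, $D_j\le q_j$.

Fix $x$. The ages with $xD_j<1$ form a prefix $j_1,\ldots,j_v$ of the order. The probability that no packet transmits at any of them is
$$\exp\Big(-x\sum_{i\le v}\delta_i\Big)\ge\exp\Big(-\sum_{i\le v}\phi(xD_{j_i})\Big).$$
The numbers of packets with each possible value of $S\cap[1,T_1]$ are independent Poisson variables. So the packets that avoid $j_1,\ldots,j_v$ are independent of this event.

For $i>v$, we have $D_{j_i}=\delta_l$ for some $l$ with $v<l\le i$. By \eqref{eq:greedy}, the number of these packets that transmit at age $j_i$ is Poisson with mean at least $xD_{j_i}\ge1$. It is at least $2$ with probability at least $\exp(-c_2\phi(xD_{j_i}))$. These events are increasing, so Harris's inequality lets us multiply the bounds. When all of our events occur, each of the $T_1$ slots is empty or a collision. \qed
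\end{proof}

\begin{lemma}\label{lem:static}
There is an absolute constant $0<c_1\le1$ such that, if $\LL_A(n,1)\le b^{1/4}\lg n$, then
$$\sum_{j=2}^{T_1}\min\{1,2^Rq_j\}\ge c_1Ru.$$
\end{lemma}
\begin{proof}
Let $x=2^k$ for an integer $k\in[R/2,R]$. By \eqref{eq:R}, we have $\ln b\le x\le n/b$. So a Poisson variable with mean $x$ lies outside $[1,n]$ with probability at most $2/b$. For each batch size in $[1,n]$, Markov's inequality gives $\Pr(L>T_1)\le b^{-1/4}$. The probability in Lemma~\ref{lem:peel} is therefore at most $3b^{-1/4}$, and so $\sum_j\phi(2^kD_j)=\Omega(u)$.

Sum this over the $\Omega(R)$ values of $k$. By summing geometric series, $\sum_{k\le R}\phi(2^kD_j)\le4\min\{1,2^Rq_j\}$. Hence $\sum_{j\le T_1}\min\{1,2^Rq_j\}=\Omega(Ru)$. Dropping the term $j=1$ loses at most $1$. \qed
\end{proof}

\subsection{The Adversary}\label{sec:adv}

The adversary activates batches at random times, and adds one more whenever a slot might be a success. Each added batch can endanger later slots, so we must keep these repairs from multiplying. We do so with heavy-tailed batch sizes. When $R\gg u^2$, they make a batch far more likely to block any given slot than to endanger it.
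\medskip

\noindent{\bf Batch sizes.} Set
$$\eta=\frac u{u+R},\qquad\theta=6u,\qquad\xi=\frac{4u^2}R.$$
Each batch draws an independent uniform $V\in(0,1)$ and has $\lceil z\rceil$ packets, where $z=\theta\,2^R\,V^{-1/\eta}$. In the slot where its age is $j$, the batch \defn{jams} if $zq_j\ge\theta$, is \defn{risky} if $b^{-3}\le zq_j<\theta$, and is \defn{quiet} otherwise. It jams at age $j$ with probability
\begin{equation}\label{eq:alpha}
\alpha_j=\min\{1,(2^Rq_j)^\eta\}\ge\min\{1,2^Rq_j\}.
\end{equation}
By \eqref{eq:R}, every batch jams at age $1$. It jams or is risky at age $j$ with probability $\min\{1,(\theta b^32^Rq_j)^\eta\}$. This is at most $2^\xi\alpha_j$, because $\theta b^3\le2^{4u}$ and $\eta\le u/R$. Since $2^\xi-1\le\xi$ for $\xi\le1$, we obtain
\begin{equation}\label{eq:ratio}
\Pr(\text{risky at age }j)\le\xi\alpha_j\qquad\text{if }\xi\le1.
\end{equation}

\noindent{\bf Activation times.} The construction has two parameters, a rate $\rho\in[0,1]$ and a horizon $T$. It processes the slots $t=1,\ldots,T$ in order. Slot $t$ is \defn{exposed} if some earlier batch is risky in it and no earlier batch jams it. A batch is activated in slot $t$ if $t=1$ or $t$ is exposed. In any other slot, a batch is activated with probability $\rho$.

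As a result, in each slot of $[1,T]$, either some batch jams or all batches are quiet. The construction never looks at the packets' coins.

\begin{lemma}\label{lem:exposed}
Let $\mu_t=\rho\sum_{j=2}^t\alpha_j$. The probability that no earlier batch jams slot $t$ is at most $e^{-\mu_t}$. The probability that slot $t$ is exposed is at most $2\xi e^{-\mu_t/2}$.
\end{lemma}
\begin{proof}
Fix $t$. For $0\le s<t$, let $N_s$ indicate that no batch activated by slot $s$ jams slot $t$. Let $X_s$ count the batches activated by slot $s$ that are risky in slot $t$.

Condition on the construction before slot $s$. Let $a_s$ be the conditional probability that a batch is activated in slot $s$ and jams slot $t$. The size of this batch is independent of the decision to activate it, so $a_s\ge\rho\alpha_{t-s+1}$. The conditional expectation of $N_s$ is $(1-a_s)N_{s-1}$, which gives the first claim. If $\xi>1$, the second claim follows from the first.

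Suppose that $\xi\le1$. By \eqref{eq:ratio}, the conditional probability of activating a batch that is risky in slot $t$ is at most $\xi a_s$. So the conditional expectation of $N_s(X_s+2\xi)$ is at most
$$N_{s-1}\big((1-a_s)(X_{s-1}+2\xi)+\xi a_s\big)\le\Big(1-\frac{\rho\alpha_{t-s+1}}2\Big)N_{s-1}(X_{s-1}+2\xi).$$
Iterating from $N_0=1$ and $X_0=0$ gives $\mathbb E[N_{t-1}X_{t-1}]\le2\xi e^{-\mu_t/2}$. Slot $t$ is exposed exactly when $N_{t-1}X_{t-1}\ge1$. \qed
\end{proof}

\begin{lemma}\label{lem:execution}
Suppose that $T\le bRu$ and that the expected number of batches is at most $b/20$. Then the following all hold with probability at least $0.9$. There are at most $b$ batches and at most $n$ packets, no slot in $[1,T]$ is a success, and every jammed slot in $[1,T]$ is a collision.
\end{lemma}
\begin{proof}
There are more than $b$ batches with probability at most $0.05$. Draw the sizes of $b$ batches and the sets $S$ of their packets in advance, and let the construction use these batches first.

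Some of the $b$ values $V$ is below $2^{-u}$ with probability at most $b2^{-u}=0.01$. For $V\ge2^{-u}$ we have $V^{-1/\eta}\le2^R/V$, and so
$$\mathbb E\big[\lceil z\rceil\cdot\mathbf 1[V\ge2^{-u}]\big]\le2\theta\,4^Ru=12u^24^R.$$
By Markov's inequality, with probability at least $0.98$ these batches have at most $1200u^2b\,4^R$ packets. This is at most $n$, since \eqref{eq:R} gives $1200u^2\le2^R$ for large $b$.

Say that a batch \emph{misbehaves} at age $j$ if it is quiet and some packet transmits, or if it jams and fewer than two packets transmit. This is impossible if $q_j=0$. Otherwise let $y=zq_j$. The density of $\ln z$ is at most $\eta$, so the density of $y$ is at most $\eta/y$. Given $z$, the number $Q$ of transmitters is binomial, with mean between $y$ and $2y$. Hence $\Pr(Q\ge1)\le2y$, and $\Pr(Q\le1)\le e\,\mathbb E[e^{-Q}]\le e^{1-y/2}$. The batch thus misbehaves at age $j$ with probability at most
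$$\int_0^{b^{-3}}2y\cdot\frac\eta y\,dy+\int_\theta^\infty e^{1-y/2}\cdot\frac\eta y\,dy\le3\eta b^{-3}.$$
A union bound over $b$ batches and $T$ ages gives at most $3\eta T/b^2\le3u^2/b\le0.01$.

If no batch misbehaves, then every jammed slot in $[1,T]$ is a collision and every other slot is empty. The failure probabilities sum to less than $0.1$. \qed
\end{proof}

\noindent{\it Proof of Theorem~\ref{thm:lower}.} In both parts, the random schedule is independent of the packets' coins. Suppose that, with probability at least $0.8$, it uses at most $b$ batches and $n$ packets and produces some outcome. By averaging, a fixed schedule within these limits produces that outcome with probability at least $0.8$.
\smallskip

\noindent{\bf Part 1.} Take
$$\rho=\frac{6\ln u}{c_1Ru},\qquad T=\left\lfloor\frac b{100\rho}\right\rfloor=\Theta(F(n,b)).$$
For large $b$, we have $\rho\le1$ and, by \eqref{eq:R}, $2T_1\le T\le bRu$. Lemma~\ref{lem:static} and \eqref{eq:alpha} give $\mu_t\ge6\ln u$ for $t\ge T_1$. By Lemma~\ref{lem:exposed}, such a slot is exposed with probability at most $2\xi u^{-3}=8/(Ru)\le\rho$. An earlier slot is exposed with probability at most $2\xi$. So the expected number of batches is at most
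$$1+2\rho T+2\xi T_1\le1+\frac b{50}+O(u^3\sqrt b)\le\frac b{20},$$
and Lemma~\ref{lem:execution} applies.

By Lemma~\ref{lem:exposed} again, the expected number of slots in $(T_1,T]$ that are not jammed is at most $Tu^{-6}$. With probability at least $0.9$, there are at most $T/4$ of them. Hence, with probability at least $0.8$, the limits are respected and at least $T/4$ collisions precede the first success. This gives $\KK_A(n,b)\ge\CC T/5$.
\smallskip

\noindent{\bf Part 2.} Take $\rho=0$ and $T=\lfloor bR/(400u^2)\rfloor$. By Lemma~\ref{lem:exposed}, the expected number of batches is at most $1+2\xi T\le b/20$. Lemma~\ref{lem:execution} gives $\LL_A(n,b)\ge0.8\,T$. \qed

\subsection{A Stronger Bound for \lowball}

\lowball~\cite{BY} runs the phases $G_0,S_0,G_1,S_1,\ldots$, using chunks of some length $m_0$. Each growing phase $G_k$ has $g\ge m_0$ slots and uses probabilities of at least $2^{-\CC^\epsilon}$. The shrinking phase $S_k$ has $2^k$ chunks, with probabilities $1,1/2,1/4,\ldots$.

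Ruzsa~\cite{Ruzsa} constructs a set $Y$ of nonnegative integers, with $|Y\cap[0,M]|=O(M/\log M)$, such that every large integer equals $y+2^i$ for some $y\in Y$ and $i\ge0$. After adding finitely many elements, we may assume that $0\in Y$ and that every positive integer has this form.

\begin{proposition}\label{prop:lowball}
Fix $\CC$ and the parameters of \lowball. There is a $\gamma>0$ such that, for all sufficiently large $b$ and all $n$ with $b\le n^\gamma$, some $(n,b)$-adversary forces $\Omega(b\log n\log b)$ collisions in expectation.
\end{proposition}
\begin{proof}
Choose $M=\Theta(b\log b)$ with $|Y\cap[0,M]|\le b/2$. Choose $\kappa$ with $\frac18\lg n<2^\kappa\le\frac14\lg n$, and put $U=m_02^\kappa$. Call an age \emph{loud} if its sending probability is at least $n^{-1/4}$.

The ages $1,\ldots,U$ precede $S_\kappa$, so they are loud for large $n$. The first $U$ ages of $S_{\kappa+i}$ are loud as well. That phase starts after $2^iU+e_i$ slots, where $e_i=(\kappa+i+1)g-m_0$. If $\gamma\le1/2$ is small enough, then $0\le e_i\le U/2$ whenever $2^i\le M$. For these $i$, all ages in $(2^iU+U/2,\,2^iU+U]$ are loud.

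For each $y\in Y\cap[0,M]$, activate $\lfloor\sqrt n\rfloor$ packets in each of the slots $yU+1$ and $yU+U/2+1$. Say that a batch covers the slots in which its age is loud. The two batches for $y=0$ cover $[1,3U/2]$. For $v=y+2^i\le M$, the two batches for $y$ cover $(vU+U/2,\,vU+3U/2]$. So all of $[1,MU]$ is covered.

A covered slot has fewer than two transmitters with probability $\exp(-\Omega(n^{1/4}))$. By a union bound, the first $MU=\Omega(b\log b\log n)$ slots are all collisions with probability $1-o(1)$. \qed
\end{proof}

\section{Conclusion and Future Work}

The number of batches interpolates between static and dynamic wakeup. Fix $\CC$, and consider algorithms with expected latency $O(\log n)$ on one batch. For large $b\le n/\lg^7n$, their optimal expected latency is $\Theta(b\log(n/b)\log b/\log\log b)$, and their optimal expected collision cost is $\CC$ times this.

Three questions remain open. For an algorithm that knows $b$, our bounds differ by a factor polylogarithmic in $b$. We have not determined the optimum for $b>n/\lg^7n$. Finally, when $\CC$ grows with $n$, Theorem~\ref{thm:lower} does not cover algorithms that start with a very small probability, and the joint dependence on $n$, $b$ and $\CC$ is not settled here.

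\end{document}
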